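\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={(\arabic*)}}

\begin{document}

\title{Generic existence of Markov equilibrium controls\\ under degenerate noise}
\author{Claude}
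\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayraktar and Han (2023) proved that time-inconsistent control problems in discrete time have Markov equilibria when the transition kernels are setwise continuous. This excludes models in which the control moves the state in a direction that carries no noise, and such models can have no equilibrium. We show that the failure is exceptional. For a finite-horizon H\"older system whose transition laws have positive dimension, however small, almost every cost has a nonrandomized Markov equilibrium, which is essentially unique and H\"older stable. If instead the costs are fixed, and only Borel in the running state, then almost every polynomial loading of one scalar shock yields an equilibrium, in any state dimension. With randomized policies, the second result extends to the infinite horizon. Counterexamples show that ``almost every'' cannot be replaced by ``every''.
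\end{abstract}

\section{Introduction}
This paper concerns the time-inconsistent control problems of \cite{BM14}. Non-exponential discounting, variance penalties and moving reference points all invalidate dynamic programming. Following \cite{Strotz55}, one treats the agent at each date as a separate player and looks for a Markov policy from which none of these selves wishes to deviate. Bj\"ork and Murgoci described such policies by an extended Bellman equation and left their existence open.

\cite{BH23} proved existence under setwise continuity: the map $u\mapsto\int V(z)P_t(dz|x,u)$ must be continuous for every bounded Borel $V$. In effect, the noise has to blur every direction in which the control can move the state. This typically fails when the state records a habit, a previous portfolio position or a posterior belief, and when there are fewer shocks than state variables. The assumption cannot simply be deleted. A later self switches action on a set of states where she is indifferent, and the cost of an earlier self jumps across that set. If the earlier self can steer a singular transition law into it, her infimum need not be attained. Section \ref{sec:counter} gives an example with polynomial data and a uniformly distributed shock.

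We prove that this obstruction disappears after almost every perturbation of either the costs or the dynamics.
\begin{enumerate}
\item \emph{Fixed dynamics} (Theorem \ref{thm:cost}). Let the controls be compact, the data H\"older, and the probability of moving into a ball of radius $r$ at most of order $r^\alpha$ for some $\alpha>0$. Add to the running costs a smooth bounded fee from an explicit finite-dimensional space. For almost every fee, a nonrandomized Markov equilibrium exists and is essentially unique, and approximate equilibria of nearby models converge to it at a power rate. The objective can be a general functional of the law of the path.
\item \emph{Fixed costs} (Theorem \ref{thm:dyn}). Take costs as in \cite{BH23} that are also lower semicontinuous (l.s.c.) in the reference state. Add to the state equation a polynomial function of one scalar shock. For almost every choice of the polynomials, a nonrandomized Markov equilibrium exists. For a deterministic system in $\R^d$, degree $2d+1$ suffices, although each perturbed transition law is carried by a curve.
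\item \emph{Infinite horizon} (Theorem \ref{thm:inf}). For summable costs and compact controls, the second result holds with $T=\infty$ and randomized Markov policies.
\end{enumerate}
In all three results the equilibrium is exact and is optimal at every state. The perturbations are chosen separately at each date, and we make no claim about stationary equilibria.

The difficulty is that a self can choose among uncountably many mutually singular transition laws. Fubini's theorem treats any one of them, but an equilibrium requires all of them at once. The key observation is that these laws depend on finitely many parameters, whereas a diffuse law can be bad only if a coincidence occurs at many separated points. A polynomial perturbation makes these coincidences nearly independent. The probability that a given law is bad is then small enough for a union bound over a fine net of parameters.

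In the literature, nonexistence of Markov equilibria without noise goes back to \cite{PY73}. History-dependent equilibria exist in continuous deterministic games of perfect information \citep{Goldman80,Harris85}. They can fail to exist when there are chance moves \citep{LM03}, and \cite{HS20} restored existence for expected payoffs and weakly continuous atomless transitions. That is the closest general result we know, but its strategies depend on the history, which is unavoidable by Proposition \ref{prop:counter}. Markov equilibria are known in one-dimensional saving models, with or without noise \citep{BR89,HL01,BJN15,BRW22}; the proofs use the special structure of those models. In the infinite horizon, \cite{JN21} treated quasi-hyperbolic discounting with transition densities, and \cite{BHWZ23} and \cite{CW26} obtained randomized equilibria for finite and countable state spaces. The last paper also reviews recent work on uncountable spaces by weak-$*$ compactness. We are not aware of an earlier generic existence or uniqueness theorem for time-inconsistent problems with singular transitions.

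Several tools come from elsewhere. Removing ties by perturbing payoffs is in the spirit of \cite{Harsanyi73}, although our fee is a fixed function known to all selves. Polynomial perturbations, and the resulting meaning of ``almost every'', are those of \cite{SYC91} and \cite{HSY92}. Lemma \ref{lem:reg} is an analogue for polynomial curves of the averaging effect of irregular paths \citep{Davie07,CG16,GG22}. Its proof borrows Davie's passage to Borel functions through small open sets and the broad--narrow decomposition of \cite{BG11}. Related results on families of smooth curves are due to \cite{Marstrand79}, \cite{CGY23} and \cite{Zahl23}.

Section \ref{sec:form} sets up the model and Section \ref{sec:exist} proves the three theorems. Applications and counterexamples are in Section \ref{sec:example}. The two main lemmas are proved in the appendices.

\section{Problem formulation}\label{sec:form}
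A Borel space is a Borel subset of a Polish space. The model has the following ingredients.
\begin{enumerate}
\item The horizon $T$, which is finite except in Section \ref{sec:inf}.
\item Nonempty closed state spaces $\cX_t\subseteq\R^d$, $1\le t\le T$.
\item A Borel space $\cA$ of controls, and nonempty constraint sets $U_t(x)\subseteq\cA$ with Borel graphs $\Gamma_t$.
\item Independent shocks $W_t$ with values in Borel spaces, and Borel maps $p_t:\Gamma_t\to\R^\ell$ and $\phi_t$ such that
\begin{equation}\label{eq:state}
x_{t+1}=\phi_t\big(p_t(x_t,u_t),W_t\big)\in\cX_{t+1}.
\end{equation}
\end{enumerate}
The vector $p_t(x,u)$ lists the parameters of the transition law $P_t(\cdot|x,u)$. It may be $(x,u)$ itself, or a drift and a volatility matrix.

A nonrandomized Markov policy from date $t$ is a sequence $\pi^t=(u_t,\ldots,u_{T-1})$ of Borel functions with $u_k(x)\in U_k(x)$. Given $x_t=x$, the objective of \cite{BM14} is
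\begin{equation}\label{eq:obj}
J_t(x;\pi^t)=\E\Big[\sum_{k=t}^{T-1}C_k(t,x,x_k,u_k)+F(t,x,x_T)\Big]+G\big(t,x,\E[H(x_T)]\big).
\end{equation}
We call the second argument of $C_k$, $F$ and $G$ the reference state. Write $\cL_t(x,u)=J_t(x;(u,\pi^{t+1}))$ for the cost of using $u$ now and $\pi^{t+1}$ afterwards. A policy $\pi^*=(u_1^*,\ldots,u^*_{T-1})$ is an \emph{equilibrium} if, with $\cL_t$ computed from $\pi^*$,
\begin{equation}\label{eq:eq}
V_t(x):=\cL_t(x,u_t^*(x))=\inf_{u\in U_t(x)}\cL_t(x,u)\qquad\text{for all }t<T\text{ and }x\in\cX_t .
\end{equation}
For the objective \eqref{eq:obj}, the Markov property gives
\begin{equation}\label{eq:L}
\cL_t(x,u)=C_t(t,x,x,u)+\int f_t(x,z)P_t(dz|x,u)+G\Big(t,x,\int h_t(z)P_t(dz|x,u)\Big),
\end{equation}
where, for the process that starts from $x_{t+1}=z$ and follows $\pi^{t+1}$,
\[
f_t(y,z)=\E\Big[\sum_{k=t+1}^{T-1}C_k(t,y,x_k,u_k)+F(t,y,x_T)\Big],\qquad h_t(z)=\E[H(x_T)].
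\]

We write $\br{p}=1+|p|$, $\|Y\|_q=(\E|Y|^q)^{1/q}$ and $\dd(Y,Y')=\E[1\wedge|Y-Y'|]$. An $\eta$-minimizer of a function is a point where it exceeds its infimum by at most $\eta$. The space of polynomial maps $\R^i\to\R^j$ of degree at most $D$ is denoted by $\cP_D(i,j)$. We identify it with the Euclidean space of coefficients, and ``almost every'' refers to Lebesgue measure there. For a sequence $\theta=(\theta_1,\ldots,\theta_{T-1})$ of polynomials, $\theta^t=(\theta_t,\ldots,\theta_{T-1})$.

\section{Existence}\label{sec:exist}
We use the same selection theorem as \cite{BH23}; see \citet[Corollary 1]{BP73} and \citet[Theorem 4.1 and Corollary 4.3]{Rieder78}.

\begin{lemma}\label{lem:select}
Let $\mathcal Y$ and $\cA$ be Borel spaces, $\Gamma\subseteq\mathcal Y\times\cA$ a Borel set and $L:\Gamma\to\R$ a Borel function. Suppose $\{u\in\Gamma_y:L(y,u)\le r\}$ is compact for all $y$ and $r$. Then the projection of $\Gamma$ on $\mathcal Y$ is Borel, and a minimizer of $L(y,\cdot)$ over $\Gamma_y$ can be chosen as a Borel function of $y$ on this projection.
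\end{lemma}

\begin{remark}\label{rem:fubini}
Our sets of good perturbations are defined by requiring a Borel condition for all values of an auxiliary variable in a Borel space. Such sets, and their countable unions and intersections, are coanalytic and hence universally measurable \citep[Chapter 7]{BS78}. Fubini's theorem therefore applies to them. In particular, if almost every section of such a set has full measure, then the set contains a Borel set of full measure.
\end{remark}

\subsection{Almost every cost}
In this subsection the objective need not have the form \eqref{eq:obj}. Equilibria are still defined by \eqref{eq:eq}.

\begin{assumption}\label{as:cost}
We have $U_t(x)=\cA$, a compact subset of $\R^m$, and $p_t(x,u)=(x,u)$. There are constants $\alpha\in(0,1]$, $K\ge1$ and $K_q$ such that the following hold for $p,p'\in\cX_t\times\cA$.
\begin{enumerate}
\item $\|\phi_t(p,W_t)\|_q\le K_q\br{p}^K$ for all $q\ge1$.
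\item $\dd(\phi_t(p,W_t),\phi_t(p',W_t))\le K\br{p}^K|p-p'|^\alpha$ if $|p-p'|\le1$.
\item $\PP(|\phi_t(p,W_t)-z|\le r)\le K\br{p}^Kr^\alpha$ for all $z\in\R^d$, $r>0$ and $t\le T-2$.
\item $J_t(x;\pi^t)=\Phi_t(Z)$, where $Z=(x_t,u_t,\ldots,u_{T-1},x_T)$ and $\Phi_t(Z)\in\R$ depends only on the law of $Z$. For all random paths $Z,Z'$ with deterministic first states and finite moments,
\[
|\Phi_t(Z)-\Phi_t(Z')|\le K(1+\|Z\|_K+\|Z'\|_K)^K\|Z-Z'\|_K^\alpha .
\]
\end{enumerate}
\end{assumption}

Condition (3) holds if a single coordinate of $x_{t+1}$ has a uniformly bounded density. It also allows shocks with a Cantor distribution. By H\"older's inequality, condition (4) holds for \eqref{eq:obj}, with other constants, if each of $C_k,F,G,H$ satisfies a bound $|g(z)-g(z')|\le K(1+|z|+|z'|)^K|z-z'|^\alpha$. No sign, convexity or monotonicity is needed.

We perturb the objective by a state-dependent fee on the control. Let $\psi:\R^d\to\R^d$ apply $\arctan$ to each coordinate, and fix real weights $\lambda_{t,k}$ with $\lambda_{t,t}=1$. For $\theta\in\cP_D(d,m)^{T-1}$, set
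\begin{equation}\label{eq:fee}
J^\theta_t(x;\pi^t)=J_t(x;\pi^t)+\E\Big[\sum_{k=t}^{T-1}\lambda_{t,k}\,\theta_k(\psi(x_k))\cdot u_k\Big].
\end{equation}
The fee and each of its derivatives tend to zero uniformly as $\theta\to0$. In a discounted problem we can take $\lambda_{t,k}$ to be the discount factors, so that only the running cost changes.

Put $b=(K+3)/\alpha$. By conditions (1) and (3), for all large $n$, all $|p|\le n$, all $z$ and all $t\le T-2$,
\begin{equation}\label{eq:tails}
\PP\big(|\phi_t(p,W_t)|>n^b\big)\le n^{-1},\qquad \PP\big(|\phi_t(p,W_t)-z|\le n^{-b}\big)\le n^{-2}.
\end{equation}
The next lemma says that near-ties are unlikely under all transition laws simultaneously. It is proved in Appendix \ref{app:margin}.

\begin{lemma}\label{lem:margin}
Suppose Assumption \ref{as:cost} holds, and let $2\le t\le T-1$ and $c\ge1$. Let $L:\cX_t\times\cA\to\R$ satisfy $|L(p)-L(p')|\le C\br{p}^c|p-p'|^{1/c}$ for $|p-p'|\le1$. For $\theta\in\cP_D(d,m)$, let $B^\theta(\eta,\delta)$ be the set of $x\in\cX_t$ such that
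\[
u\mapsto L^\theta(x,u):=L(x,u)+\theta(\psi(x))\cdot u
\]
has two $\eta$-minimizers at distance at least $\delta$. There are $a>0$ and $D_0$, depending only on $c,d,m,K,\alpha$, such that for $D\ge D_0$ and almost every $\theta$,
\begin{equation}\label{eq:margin}
\sup_{|p|\le n}\PP\big(\phi_{t-1}(p,W_{t-1})\in B^\theta(n^{-a},1/n)\big)\le 5/n\qquad\text{for all large integers }n.
\end{equation}
\end{lemma}

To state stability, we call $(\tilde\phi,\tilde\pi)$ an \emph{$\eps$-approximation} if $\tilde\phi_t$ are Borel state equations with values in $\cX_{t+1}$, $\tilde\pi$ is a nonrandomized Markov policy, and for all $t,p,q,x$,
\begin{align}
\|\tilde\phi_t(p,W_t)-\phi_t(p,W_t)\|_q&\le\eps K_q\br{p}^K,\label{eq:app1}\\
\tilde\cL_t(x,\tilde u_t(x))&\le\inf_{u\in\cA}\tilde\cL_t(x,u)+\eps.\label{eq:app2}
\end{align}
Here $\tilde\cL_t$ is computed from $J^\theta_t$, $\tilde\phi$ and $\tilde\pi$. Let $\tilde Z_t(p)$ be the path that starts with $(x_t,u_t)=p$ and then follows $(\tilde\phi,\tilde\pi)$. Define $Z_t(p)$ in the same way from $(\phi,\pi^*)$, with the same shocks.

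\begin{theorem}\label{thm:cost}
Suppose Assumption \ref{as:cost} holds. There are $D_0$ and $c\ge1$ such that, for every $D\ge D_0$ and almost every $\theta\in\cP_D(d,m)^{T-1}$, the problem \eqref{eq:fee} has the following properties.
\begin{enumerate}
\item There exists a nonrandomized Markov equilibrium $\pi^*$.
\item There is a constant $C$ such that, for all $\eps\in(0,1]$, all $\eps$-approximations, all $t$ and all $|p-p'|\le\eps$,
\begin{align}
\dd\big(Z_t(p),\tilde Z_t(p')\big)&\le C\br{p}^c\eps^{1/c},\label{eq:stabZ}\\
|\cL_t(p)-\tilde\cL_t(p')|&\le C\br{p}^c\eps^{1/c}.\label{eq:stabL}
\end{align}
\item The value functions are locally H\"older. Every nonrandomized Markov equilibrium $\tilde\pi$ has the same value functions as $\pi^*$, and $\tilde u_{t+1}=u^*_{t+1}$ holds $P_t(\cdot|x,u)$-almost surely for all $t\le T-2$, $x$ and $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants $C$ may depend on $\theta$, but exponents will depend on neither $\theta$ nor $D$. The fee is bounded and Lipschitz. Hence $J_t^\theta$ satisfies Assumption \ref{as:cost} (4) with the same exponents and a larger leading constant.

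We prove the following statement $(S_t)$ by backward induction, for $D$ large enough. There are a Borel set $E_{t+1}$ of parameters $\theta^{t+1}$, of full measure, and controls $u_k^*$, $k>t$, jointly Borel in $(\theta^{t+1},x)$, such that for $\theta^{t+1}\in E_{t+1}$:
\begin{itemize}
\item \eqref{eq:eq} holds at all dates after $t$;
\item \eqref{eq:stabZ} holds at date $t$, with some exponent $c$, whenever \eqref{eq:app1} holds from date $t$ on and \eqref{eq:app2} holds after date $t$.
\end{itemize}
For $t=T-1$ there is no parameter, and $(S_t)$ follows from \eqref{eq:app1} and Assumption \ref{as:cost} (2). Now assume $(S_t)$.

\emph{Step 1: the control at date $t$.} Iterating Assumption \ref{as:cost} (1) and \eqref{eq:app1} bounds the $L^q$ norms of $Z_t(p)$ and $\tilde Z_t(p')$ by $C_q\br{p}^{K^T}$. For $Y=Z_t(p)-\tilde Z_t(p')$, the Cauchy--Schwarz inequality gives
\[
\E|Y|^K\le\E\big[(1\wedge|Y|)\br{Y}^K\big]\le\dd\big(Z_t(p),\tilde Z_t(p')\big)^{1/2}\,\|\br{Y}\|_{2K}^K .
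\]
Thus \eqref{eq:stabZ} and Assumption \ref{as:cost} (4) imply \eqref{eq:stabL} at date $t$ for every $\theta_t$, after increasing $c$. Take $(\tilde\phi,\tilde\pi)=(\phi,\pi^*)$ and $\eps=|p-p'|$. This shows that
\[
\cL_t(x,u)=L(x,u)+\theta_t(\psi(x))\cdot u,
\]
where $L$ satisfies the hypothesis of Lemma \ref{lem:margin} and does not depend on $\theta_t$.

The law of $Z_t(p)$ is Borel in $(\theta^{t+1},p)$, and $\Phi_t$ is continuous for a Wasserstein distance. So $\cL_t$ is Borel in $(\theta^t,x,u)$. Lemma \ref{lem:select} provides a minimizer $u_t^*$ that is Borel in $(\theta^t,x)$. If $t=1$, the induction is complete. If $t\ge2$, Lemma \ref{lem:margin} and Remark \ref{rem:fubini} give a Borel set $E_t\subseteq\cP_D(d,m)\times E_{t+1}$ of full measure on which \eqref{eq:margin} holds.

\emph{Step 2: proof of $(S_{t-1})$.} Fix $\theta^t\in E_t$ and put
\[
a'=2c(a+bc+K+2)/\alpha,\qquad n=\lfloor\eps^{-1/a'}\rfloor .
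\]
Since $\dd\le1$, we may assume that $n$ is large and $|p|\le n$; otherwise $\dd\le C\br{p}/n$ holds trivially. Let $z=\phi_{t-1}(p,W_{t-1})$ and $\tilde z=\tilde\phi_{t-1}(p',W_{t-1})$. Then $\dd(z,\tilde z)\le Cn^K\eps^\alpha$. By Markov's inequality, \eqref{eq:tails} and \eqref{eq:margin}, the event
\[
|z-\tilde z|\le\eps^{\alpha/2},\qquad |z|\le n^b,\qquad z\notin B^{\theta_t}(n^{-a},1/n)
\]
has probability at least $1-7/n$.

On this event, \eqref{eq:stabL} with $\eps^{\alpha/2}$ in place of $\eps$ yields
\[
\sup_{u\in\cA}|\cL_t(z,u)-\tilde\cL_t(\tilde z,u)|\le Cn^{bc}\eps^{\alpha/(2c)}\le n^{-a}/3 .
\]
By \eqref{eq:app2}, $\tilde u_t(\tilde z)$ is then an $n^{-a}$-minimizer of $\cL_t(z,\cdot)$. It is therefore within $1/n$ of $u_t^*(z)$, and the pairs $(z,u_t^*(z))$ and $(\tilde z,\tilde u_t(\tilde z))$ are within $2/n$ of each other. Condition on $W_{t-1}$ and apply $(S_t)$ with $2/n$ in place of $\eps$. We obtain
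\[
\dd\big(Z_{t-1}(p),\tilde Z_{t-1}(p')\big)\le\eps+7/n+C\,\E[\br{z}^c]\,n^{-1/c}\le C\br{p}^{Kc}\eps^{1/(a'c)} .
\]
This proves $(S_{t-1})$.

Taking the largest of the finitely many degrees and exponents gives (1) and (2). An exact equilibrium is an $\eps$-approximation for every $\eps$. Hence $\tilde\cL_t=\cL_t$ and $\tilde Z_t(p)=Z_t(p)$ almost surely for every $p$. Together with the H\"older bound on $\cL_t$ from Step 1, this gives (3).
\end{proof}

The shocks may have coordinates that $\phi_t$ does not use, and the constants $K_q$ may be enlarged. So when $\cX_t=\R^d$, part (2) covers rounding the state to a grid of mesh $\eps$, and adding nondegenerate Gaussian noise of size $\eps$. The equilibria of both regularizations converge to the same limit at a power rate.

\subsection{Almost every dynamics}
We now keep the objective \eqref{eq:obj} unchanged and perturb the state equation. Let $\cX_t=\R^d$, and let $S_t$ be a Borel function of $W_t$ that is uniform on $[0,1]$. Such a function exists whenever $W_t$ is atomless, so no new randomness is needed in that case. For $\theta_t\in\cP_D(1,d)$, consider
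\begin{equation}\label{eq:pert}
x_{t+1}=\phi_t\big(p_t(x_t,u_t),W_t\big)+\theta_t(S_t).
\end{equation}

\begin{assumption}\label{as:dyn}
\begin{enumerate}
\item The functions $C_k,F,G,H$ are Borel with values in $[0,\infty)$. The sets $\{u\in U_t(x):C_t(t,x,x,u)\le r\}$ are compact. The function $G(t,y,\cdot)$ is l.s.c.\ and nondecreasing, and is extended to $+\infty$ by its limit.
\item The functions $C_k(t,\cdot,x,u)$, $k>t$, and $F(t,\cdot,x)$ are l.s.c.
\item The map $p_t(x,\cdot)$ is continuous for each $x$, and $\phi_t(p,\cdot)$ is defined for all $p\in\R^\ell$. For some $\alpha\in(0,1]$, the ratio $\dd(\phi_t(p,W_t),\phi_t(p',W_t))/|p-p'|^\alpha$ is bounded when $p\ne p'$ range over a bounded set.
\end{enumerate}
\end{assumption}

Condition (1) follows from the cost assumptions of \cite{BH23}. Condition (2) is void when the costs do not depend on the reference state, as with non-exponential discounting. No continuity in the running state is required. For a deterministic system $x_{t+1}=\mu_t(x_t,u_t)$ that is continuous in $u$, condition (3) holds with $p_t=\mu_t$, $\ell=d$ and $\alpha=1$. It also holds for $x_{t+1}=\mu_t(x_t,u_t)+\sigma_t(x_t,u_t)W_t$ with coefficients continuous in $u$ and integrable $W_t$, whatever the rank of $\sigma_t$.

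For a Borel function $V$ on $\R^d$, bounded or nonnegative, write
\[
Q_t^\theta V(p)=\E\big[V(\phi_t(p,W_t)+\theta(S_t))\big],\qquad \theta\in\cP_D(1,d),
\]
where the expectation is over $W_t$ only. Let $M_\delta V(z)$ be the average of $V$ over the ball of radius $\delta$ around $z$. The following lemma replaces setwise continuity. It is proved in Appendix \ref{app:reg}.

\begin{lemma}\label{lem:reg}
Suppose Assumption \ref{as:dyn} (3) holds and $D\ge2\lfloor\ell/\alpha\rfloor+1$. Let $\theta$ be a random element of $\cP_D(1,d)$ with a density.
\begin{enumerate}
\item For each bounded Borel $V$, almost surely $Q_t^\theta V$ is continuous on all of $\R^\ell$. If $V=0$ Lebesgue-almost everywhere, then almost surely $Q_t^\theta V\equiv0$.
\item The laws of $Q_t^\theta V$, $|V|\le1$, are tight in $C(\R^\ell)$ with the locally uniform topology.
\item For each $p$, $\sup_{|V|\le1}\E|Q_t^\theta V(p)-Q_t^\theta M_\delta V(p)|\to0$ as $\delta\to0$.
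\end{enumerate}
\end{lemma}

The exceptional set in (1) depends on $V$, and it may well be that no $\theta$ gives a setwise continuous kernel. The lemma is enough because backward induction needs only countably many test functions at date $t$, and they do not depend on $\theta_t$.

\begin{theorem}\label{thm:dyn}
Suppose Assumption \ref{as:dyn} holds and $D\ge2\lfloor\ell/\alpha\rfloor+1$. For almost every $\theta\in\cP_D(1,d)^{T-1}$, the objective \eqref{eq:obj} with the dynamics \eqref{eq:pert} has a nonrandomized Markov equilibrium. The control $u_t^*$ can be chosen as a Borel function of $(\theta^t,x)$.
\end{theorem}

\begin{proof}
We argue by backward induction. Suppose the controls after date $t$ have been constructed for $\theta^{t+1}$ in a Borel set $E_{t+1}$ of full measure. For $t=T-1$ there is nothing to construct. The functions $f_t$ and $h_t$ in \eqref{eq:L} take values in $[0,\infty]$, are Borel jointly with $\theta^{t+1}$, and do not depend on $\theta_t$.

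Fix $\theta^{t+1}\in E_{t+1}$. By Fatou's lemma, $f_t(\cdot,z)$ is l.s.c. For each open ball $B$ with rational center and radius, let $f^B(z)=\inf_{y\in B}f_t(y,z)$. The sets $\{f^B<r\}$ are analytic, so $f^B$ is Lebesgue measurable. Choose nonnegative Borel functions $g^B$ and one Borel null set $N$ such that $f^B=g^B$ outside $N$ for every $B$.

Apply Lemma \ref{lem:reg} (1) to the countably many functions $\id_N$, $g^B\wedge n$ and $h_t\wedge n$. For almost every $\theta_t$, we get $Q_t^{\theta_t}\id_N\equiv0$, and the functions $Q_t^{\theta_t}g^B$ and $Q_t^{\theta_t}h_t$ are l.s.c., being increasing limits of continuous functions. Fix such a $\theta_t$. Given any $y$, take rational balls $B_n$ that decrease to $\{y\}$. Then $f^{B_n}\uparrow f_t(y,\cdot)$, so
\[
Q_t^{\theta_t}[f_t(y,\cdot)]=\sup_nQ_t^{\theta_t}g^{B_n}
\]
is l.s.c. Since $p_t(x,\cdot)$ is continuous and $G(t,x,\cdot)$ is l.s.c.\ and nondecreasing, \eqref{eq:L} shows that
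\begin{equation}\label{eq:lsc}
\cL_t(x,\cdot)\text{ is l.s.c.\ on }U_t(x)\text{ for every }x\in\R^d.
\end{equation}

Property \eqref{eq:lsc} is a Borel condition required for all states and all convergent sequences of controls. By Remark \ref{rem:fubini}, it holds on a Borel set $E_t\subseteq\cP_D(1,d)\times E_{t+1}$ of full measure. For $\theta^t\in E_t$, the set $\{\cL_t(x,\cdot)\le r\}$ is a closed subset of the compact set $\{C_t(t,x,x,\cdot)\le r\}$. Apply Lemma \ref{lem:select} to $\cL_t$ on $\{\cL_t<\infty\}$, with $y=(\theta^t,x)$. Where $\cL_t(x,\cdot)\equiv\infty$ every control is optimal, and we use a Borel minimizer of $C_t(t,x,x,\cdot)$. This defines $u_t^*$ and completes the induction.
\end{proof}

\subsection{Infinite horizon}\label{sec:inf}
The estimates in Lemma \ref{lem:reg} use only a bound on $V$, so they do not deteriorate as the horizon grows. Let $T=\infty$ and $F=G=0$. A randomized Markov equilibrium is a sequence of Borel kernels $\sigma_t(du|x)$ such that, for all $t$ and $x$, the measure $\sigma_t(\cdot|x)$ is carried by the minimizers of $\cL_t(x,\cdot)$.

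\begin{theorem}\label{thm:inf}
Let $U_t(x)=\cA$ be a compact metric space. Suppose Assumption \ref{as:dyn} (3) holds at every date and $D\ge2\lfloor\ell/\alpha\rfloor+1$. Suppose the Borel costs $C_k(s,y,x,u)$ are continuous in $u$, are continuous in $y$ uniformly over $(x,u)$, and satisfy $0\le C_k(s,\cdot)\le\beta_{s,k}$ with $\sum_{k\ge s}\beta_{s,k}<\infty$ for each $s$. Let $\theta_1,\theta_2,\ldots$ be independent random elements of $\cP_D(1,d)$ with densities. Then for almost every realization of $(\theta_t)$, the problem with dynamics \eqref{eq:pert} has a randomized Markov equilibrium.
\end{theorem}

\begin{proof}
Let $\varrho$ be the standard Gaussian measure on $\R^d$, and identify a kernel $\sigma$ with the measure $\varrho(dx)\sigma(du|x)$. These measures form a compact metric space under weak convergence. Integrals of bounded functions that are Borel in $x$ and continuous in $u$ are continuous on this space \citep[Section 2]{Balder88}. A version of $\sigma(\cdot|x)$ can be chosen Borel in $(\sigma,x)$ \citep[Proposition 7.27]{BS78}.

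\emph{Step 1: compactness.} Let $\sigma^n_t(\cdot|x)$, $t<n$, be the point mass at the control given by Theorem \ref{thm:dyn} for the horizon $n$. For $t\ge n$ use any fixed kernel. For $s\le t$, let $V^n_{s,t}(y,x)$ be the expectation of $\sum_{k=t}^{n-1}C_k(s,y,x_k,u_k)$ under this policy, starting from $x_t=x$. Put
\[
g^n_{s,t}(y,p)=Q_t^{\theta_t}[V^n_{s,t+1}(y,\cdot)](p).
\]
For $t<n$ we then have
\begin{equation}\label{eq:rec}
\begin{aligned}
V^n_{s,t}(y,x)&=\int L^n_{s,t}(y,x,u)\,\sigma_t^n(du|x),\\
L^n_{s,t}(y,x,u)&:=C_t(s,y,x,u)+g^n_{s,t}(y,p_t(x,u)),
\end{aligned}
\end{equation}
and $\sigma^n_t(\cdot|x)$ is carried by the minimizers of $L^n_{t,t}(x,x,\cdot)$.

The function $V^n_{s,t+1}$ is independent of $\theta_t$ and bounded by $\sum_{k>t}\beta_{s,k}$. It is continuous in $y$, uniformly over $n$, $\theta$ and $x$. By Lemma \ref{lem:reg} (1) and (2), applied conditionally for rational $y$, the sequence $(g^n_{s,t})_n$ is tight in $C(\R^d\times\R^\ell)$. Put $\Xi_t^n=(\sigma^n_t,(g^n_{s,t})_{s\le t})$. Along a subsequence, $(\theta_t,\Xi^n_t)_{t\ge1}$ converges in law to some $(\theta_t,\Xi_t)_{t\ge1}$, where $\Xi_t=(\sigma_t,(g_{s,t})_{s\le t})$. In the limit, $\theta_t$ is still independent of $\Xi_{t+1}$. By Skorokhod's representation we may pass to copies that converge almost surely.

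\emph{Step 2: optimality.} Define $L_{s,t}$ from $g_{s,t}$ as in \eqref{eq:rec}. Since $p_t(x,\cA)$ is compact, $L^n_{s,t}(y,x,\cdot)\to L_{s,t}(y,x,\cdot)$ uniformly for each $(y,x)$. We can therefore pass to the limit in
\[
\iint\big[L^n_{t,t}(x,x,u)-\min L^n_{t,t}(x,x,\cdot)\big]\sigma^n_t(du|x)\varrho(dx)=0 .
\]
Thus $\sigma_t(\cdot|x)$ is carried by the minimizers of $L_{t,t}(x,x,\cdot)$ for almost every $x$. At the remaining states, replace it by the point mass at a minimizer, chosen Borel in $(\Xi_t,x)$ by Lemma \ref{lem:select}. Now define $V_{s,t}$ at every state as in \eqref{eq:rec}. It is a Borel function of $(\Xi_t,y,x)$ and is continuous in $y$.

\emph{Step 3: consistency.} For each $y$, $V^n_{s,t+1}(y,\cdot)\to V_{s,t+1}(y,\cdot)$ weakly-$*$ in $L^\infty(\R^d)$. So for fixed $\delta$, their averages $M_\delta$ converge boundedly and locally uniformly. By Lemma \ref{lem:reg} (3),
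\[
\sup_n\E\big|g^n_{s,t}(y,p)-Q_t^{\theta_t}[M_\delta V^n_{s,t+1}(y,\cdot)](p)\big|\to0\qquad(\delta\to0).
\]
These expectations depend only on the law of $(\theta_t,\Xi^n_t,\Xi^n_{t+1})$, so the bound passes to the copies and to their limit. A second application of Lemma \ref{lem:reg} (3), conditionally on $\Xi_{t+1}$, gives
\begin{equation}\label{eq:cons}
g_{s,t}(y,p)=Q_t^{\theta_t}[V_{s,t+1}(y,\cdot)](p)
\end{equation}
almost surely for all rational $(y,p)$. Lemma \ref{lem:reg} (1), again conditionally, extends \eqref{eq:cons} to all $p$. Continuity in $y$ then extends it to all $(y,p)$.

Iterate \eqref{eq:cons} and the definition of $V_{s,t}$, and use $0\le V_{s,t}\le\sum_{k\ge t}\beta_{s,k}\to0$. This shows that $L_{t,t}(x,x,u)$ is the cost $\cL_t(x,u)$ of using $u$ and then $(\sigma_k)_{k>t}$. By Step 2, $(\sigma_t)$ is almost surely an equilibrium for $(\theta_t)$. Finally, project a Borel set of probability one on which this holds to the coordinates $(\theta_t)$. The image is analytic and has probability one.
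\end{proof}

\section{Examples}\label{sec:example}
In the first three examples the control set is compact. Setwise continuity fails in general, and we verify Assumption \ref{as:cost}. Theorem \ref{thm:cost} then gives existence, uniqueness and stability for almost every fee.

\subsection{Regulators with fewer shocks than states}
Let $x_{t+1}=Ax_t+Bu_t+\Sigma W_t$ in $\R^d$, with standard Gaussian $W_t$ and any matrix $\Sigma\ne0$. Let $C_k,F,G,H$ be polynomials at each date. The laws $P_t(\cdot|x,u)$ and $P_t(\cdot|x,u')$ are mutually singular whenever $B(u-u')$ lies outside the range of $\Sigma$. This happens, for instance, when the state includes a lagged control or a habit. One coordinate of $x_{t+1}$ is Gaussian with a fixed positive variance, which gives condition (3). The other conditions are immediate.

\subsection{Mean-variance portfolio selection with transaction costs}
Let the state consist of wealth $w_t$, the inherited stock position $h_t$, and a factor $y_t$ that predicts returns. With the new position $u_t$ as the control, let
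\begin{gather*}
w_{t+1}=R(w_t-\kappa|u_t-h_t|)+u_t(\mu(y_t)+W_t),\\
h_{t+1}=u_t(R+\mu(y_t)+W_t),\qquad y_{t+1}=\rho y_t+W_t .
\end{gather*}
The objective is $\mathrm{Var}_t[w_T]-\chi(w_t)\E_t[w_T]$. Suppose $\mu$ and $\chi$ are Lipschitz, and $W_t$ has a bounded density and all moments. Each transition law lives on a line in $\R^3$. The coordinate $y_{t+1}$ gives condition (3), even at $u_t=0$. So the position need not be bounded away from zero, as it is in the portfolio problem of \citet[Section 4.3]{BH23}.

\subsection{Non-exponential discounting with partial observation}
A hidden chain on $\{1,\ldots,d\}$ has a transition matrix $\Pi(u)$ with positive entries that are Lipschitz in $u$. After a move to state $i$, the agent observes a signal $Y\sim N(\mu_i,1)$, where $\mu_1\ne\mu_2$. The posterior satisfies
\[
x^i_{t+1}\propto(x_t\Pi(u_t))^i\exp(\mu_iY-\mu_i^2/2).
\]
The objective is $\E\sum_k\beta(k-t)\sum_ix_k^ic_i(u_k)$, with any discount function $\beta$ and Lipschitz costs $c_i$. Belief kernels are typically only weakly continuous; see \cite{FKZ16}. Here each transition law is carried by a curve in the simplex.

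Generating the hidden state from a uniform variable by the quantile method gives condition (2). For (3), note that $\log(x^1_{t+1}/x^2_{t+1})$ is affine in $Y$ with slope $\mu_1-\mu_2$. On $\{|Y|\le L\}$, all coordinates of $x_{t+1}$ exceed $e^{-C(1+L)}$. So the signals in $[-L,L]$ that lead into a ball of radius $r<1$ lie in an interval of length $C're^{CL}$. The signal has a bounded density and Gaussian tails, and the choice $L=\log(1/r)/(2C)$ gives (3) with $\alpha=1/2$.

\subsection{Counterexamples}\label{sec:counter}
Let $T=3$, $\cX_t=\R^2$ and $\cA=[-1,1]$. Write $x_1=(y,r)$ and $x_2=(z',z'')$, and denote the two controls by $u$ and $v$. For a family of functions $\zeta_r$ on $[0,1]$, consider
\begin{equation}\label{eq:counter}
x_2=(W,\zeta_r(W)+u),\qquad x_3=x_2,\qquad J_1=u^2+y(u-\E v),\qquad J_2=-z''v .
\end{equation}

\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item If $W$ is uniform on $[0,1]$ and $\zeta_r\equiv0$, then \eqref{eq:counter} has no Markov equilibrium, even a randomized one. So the exceptional sets in Theorems \ref{thm:cost} and \ref{thm:dyn} can be nonempty.
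\item Suppose that condition (3) of Assumption \ref{as:cost} is dropped, or that condition (2) is weakened to continuity. Then there is a model with no Markov equilibrium for any $\theta$ in a neighborhood of $0$, whatever $D$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
Include the fees \eqref{eq:fee}, and suppose $\xi_t=\theta_t\circ\psi$ is small in $C^1$. Let $\Lambda$ be the set of $1$-Lipschitz functions $[0,1]\to[-1,1]$. Over $z'\in[0,1]$, the set $\{z''=\xi_2(z',z'')\}$ is the graph of some $\zeta^*\in\Lambda$. The second self must choose $v=1$ above this graph and $v=-1$ below it.

Suppose $\zeta_r(W)=\zeta^*(W)$ almost surely for some $r$. At the state $(1,r)$, the first self minimizes
\[
u^2+(1+\xi_1(1,r))u-\E\big[(1-\lambda_{1,2}\xi_2(x_2))v\big].
\]
For $u<0$ we have $v=-1$, and this cost is positive. For $u>0$ we have $v=1$, and the cost is strictly increasing with a negative limit at $0$. Hence a minimizer exists only if $v=1$ almost surely at $(W,\zeta^*(W))$. By symmetry, a minimizer at $(-1,r)$ exists only if $v=-1$ there. So there is no Markov equilibrium. For randomized policies, replace $v$ by its conditional mean.

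For (1), take $\theta=0$. Assumption \ref{as:cost} holds. Assumption \ref{as:dyn} also holds after adding $y^2+|y|$ to $J_1$ and $|z''|$ to $J_2$, which changes no decision.

For (2), the choice $W=0$, $\zeta_r\equiv r$ satisfies all of Assumption \ref{as:cost} except (3), and $r=\zeta^*(0)$ works. Alternatively, let $W$ be uniform and let $r\mapsto\zeta_r$ be a continuous map from $\R$ onto $\Lambda$. Such a map exists: the compact convex set $\Lambda$ is a continuous image of the Cantor set, and we can interpolate linearly on the gaps. Then conditions (1), (3) and (4) hold, $\phi_1$ is continuous, and $\zeta_r=\zeta^*$ for some $r$.
\end{proof}

\begin{proposition}
Theorem \ref{thm:dyn} is false for $D=1$. It is false for every $D$ if Assumption \ref{as:dyn} (2) is dropped.
\end{proposition}

\begin{proof}
Let $T=2$, $d=2$, $\cA=\R^2$ and $x_2=x+u+\theta(S)$. Consider the cost $|u|^2+\PP(x_2\in N_x)$, where each $N_x$ is a Lebesgue null set. By Fubini's theorem the probability vanishes for almost every $u$, so the infimum is $0$. It is not attained if $x+\theta([0,1])\subseteq N_x$.

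For the first claim, let $N_x$ be one fixed Borel null set that contains a line in every direction \citep[Chapter 7]{Falconer85}. For the second, take a Borel surjection $x\mapsto\vartheta_x$ onto $\cP_D(1,2)$ and put $N_x=x+\vartheta_x([0,1])$. In both cases every $\theta$ has a state with no minimizer.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:margin}}\label{app:margin}
Let $\gamma$ be the standard Gaussian measure on $\cP_D(d,m)$. It has the same null sets as Lebesgue measure. The set $\{(\theta,x):x\in B^\theta(\eta,\delta)\}$ is closed, since $L$ is continuous and $\cA$ is compact. Put
\[
\tau=(2c+1)/\alpha,\qquad N=\lceil2\tau(d+m)\rceil+2,\qquad D_0=N-1 .
\]
Constants $C$ do not depend on $n$, $\eta$, $p$ or $\theta$.

\emph{Step 1: one state.} Fix $x$, let $M=\max_{u\in\cA}|u|$, and set $v(\xi)=\min_u\{L(x,u)+\xi\cdot u\}$ for $\xi\in\R^m$. This function is $M$-Lipschitz. Let $u,u'$ be $\eta$-minimizers for $\xi$, and let $h=\sqrt\eta$. For each coordinate vector $e_j$,
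\[
v(\xi-he_j)\le v(\xi)+\eta-hu_j,\qquad v(\xi+he_j)\le v(\xi)+\eta+hu'_j .
\]
Adding these, and exchanging $u$ and $u'$, we get
\[
|u_j-u_j'|\le2h+h^{-1}\big[2v(\xi)-v(\xi+he_j)-v(\xi-he_j)\big].
\]
Let $\xi$ be Gaussian with any mean and covariance $\sigma^2I$. The convolution of $v$ with the centered Gaussian density has second partial derivatives bounded by $M/\sigma$. So the bracket has expectation at most $Mh^2/\sigma$. Summing over $j$ and using Markov's inequality,
\begin{equation}\label{eq:one}
\PP(\text{two $\eta$-minimizers are at distance}\ge\delta)\le m(2+M/\sigma)\sqrt\eta/\delta .
\end{equation}

\emph{Step 2: $N$ states.} Call $(z_1,\ldots,z_N)\in\cX_t^N$ separated if $|z_i|\le n^b$ and $|z_i-z_j|>n^{-b}$ for $i\ne j$. The points $y_i=\psi(z_i)$ are then bounded and satisfy $|y_i-y_j|\ge n^{-3b}/2$. The scalar polynomial
\[
r_i(y)=\prod_{j<i}\frac{(y-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2}
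\]
has degree at most $D_0$, equals $1$ at $y_i$, and vanishes at $y_j$ for $j<i$. Its coefficient vector has norm $|r_i|\le Cn^{3bN}$.

Under $\gamma$, the $m$ coordinates of $\theta$ are independent and identically distributed. In each of them, the component along $r_i/|r_i|$ is a standard normal variable, independent of the orthogonal components, and it does not affect the values at $y_j$, $j<i$. Hence, given $\theta(y_1),\ldots,\theta(y_{i-1})$, the vector $\theta(y_i)$ is Gaussian with covariance $\sigma_i^2I$, where $\sigma_i\ge1/|r_i|$. Whether $z_i\in B^\theta(\eta,1/n)$ depends only on $\theta(y_i)$. Applying \eqref{eq:one} successively gives
\begin{equation}\label{eq:many}
\gamma\big(z_1,\ldots,z_N\in B^\theta(\eta,1/n)\big)\le C\big(n^{1+3bN}\sqrt\eta\big)^N .
\end{equation}

\emph{Step 3: one transition law.} Let $n\ge N$ be large enough for \eqref{eq:tails}. Let $|p|\le n$, and let $\mu_p$ be the law of $\phi_{t-1}(p,W_{t-1})$. Suppose $\mu_p(B)>3/n$, and draw $z_1,\ldots,z_N$ independently from $\mu_p$. Given the earlier points, $z_i$ lies in $B\cap\{|z|\le n^b\}$ and is farther than $n^{-b}$ from all of them with probability at least $3/n-1/n-N/n^2\ge1/n$. So the separated tuples in $B^N$ have $\mu_p^{\otimes N}$-measure at least $n^{-N}$. Integrate \eqref{eq:many} over separated tuples. By Fubini's theorem and Markov's inequality,
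\begin{equation}\label{eq:law}
\gamma\big(\mu_p(B^\theta(\eta,1/n))>3/n\big)\le C\big(n^{2+3bN}\sqrt\eta\big)^N .
\end{equation}

\emph{Step 4: all transition laws.} Let $\eta=n^{-a}$, where
\[
a=d+m+2N+3bN^2+bc+K+2 .
\]
Choose an $\eta^\tau$-net in $\{p\in\cX_{t-1}\times\cA:|p|\le n\}$ with at most $C(n\eta^{-\tau})^{d+m}$ points. By \eqref{eq:law}, the probability that $\mu_{p'}(B^\theta(3\eta,1/n))>3/n$ for some $p'$ in the net is at most
\[
Cn^{d+m+2N+3bN^2}\eta^{N/2-\tau(d+m)}\le Cn^{-2}.
\]
By the Borel--Cantelli lemma, for almost every $\theta$ this happens for only finitely many $n$.

Fix such a $\theta$ and let $n$ be large. Given $|p|\le n$, take a net point $p'$ within $\eta^\tau$ of $p$. Put $z=\phi_{t-1}(p,W_{t-1})$ and $z'=\phi_{t-1}(p',W_{t-1})$. By Assumption \ref{as:cost} (2),
\[
\PP(|z-z'|>\eta^{2c})\le K(1+n)^K\eta^{\alpha\tau-2c}=K(1+n)^K\eta\le1/n .
\]
Also $\PP(|z'|>n^b)\le1/n$. Outside these two events,
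\[
\sup_{u\in\cA}|L^\theta(z,u)-L^\theta(z',u)|\le C_\theta\,n^{bc}\eta^2\le\eta ,
\]
so every $\eta$-minimizer at $z$ is a $3\eta$-minimizer at $z'$. Therefore
\[
\mu_p(B^\theta(\eta,1/n))\le2/n+\mu_{p'}(B^\theta(3\eta,1/n))\le5/n .
\]
The threshold for $n$ does not depend on $p$, which proves \eqref{eq:margin}.\qed

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
We omit the index $t$ and assume $|V|\le1$. It suffices to treat the standard Gaussian measure $\gamma$ on $\cP_D(1,d)$, since sets of small $\gamma$-measure have uniformly small probability under any fixed law with a density. Let $N=\lfloor\ell/\alpha\rfloor+1$, so that $\alpha N>\ell$ and $D\ge2N-1$. Fix a cube $\mathcal K=[-R,R]^\ell$ with $R$ an integer, and use the maximum norm on $\R^\ell$. Constants $C$ may depend on $\mathcal K$ but not on $V$.

\emph{Step 1: mixed differences.} Let $s_1,\ldots,s_k\in[0,1]$ be distinct, where $k\le D+1$, and let $a_i,b_i\in\R^d$. We claim that
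\begin{equation}\label{eq:mixed}
\Big|\int\prod_{i=1}^k\big[V(a_i+\theta(s_i))-V(b_i+\theta(s_i))\big]\gamma(d\theta)\Big|\le C\prod_{i=1}^k\Big(1\wedge\frac{|a_i-b_i|}{\prod_{j\ne i}|s_i-s_j|}\Big).
\end{equation}
Define $h_i\in\cP_D(1,d)$ by $h_i(s)=(a_i-b_i)\prod_{j\ne i}(s-s_j)/(s_i-s_j)$. Put $\Psi(\theta)=\prod_iV(b_i+\theta(s_i))$ and $\Delta_h\Psi=\Psi(\cdot+h)-\Psi$. A shift by $h_i$ changes only the $i$th factor of $\Psi$. So the integrand in \eqref{eq:mixed} equals $\Delta_{h_1}\cdots\Delta_{h_k}\Psi$.

Let $\varphi$ be the density of $\gamma$. A change of variables moves the differences to $\varphi$, and bounds the left side by $\|\Delta_{-h_1}\cdots\Delta_{-h_k}\varphi\|_{L^1}$. We have $\|\Delta_hg\|_{L^1}\le\min\{2\|g\|_{L^1},|h|\,\|\nabla g\|_{L^1}\}$ for smooth $g$, and all derivatives of $\varphi$ are integrable. So this norm is at most $C\prod_i(1\wedge|h_i|)$, which proves \eqref{eq:mixed}.

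\emph{Step 2: one increment.} Let $p,p'\in\mathcal K$ with $|p-p'|\le\eta\le1$. Divide $[0,1]$ into $n$ intervals of equal length. For each such interval $I$, put
\[
Y_I(\theta)=\E\Big[\id_{\{S\in I\}}\big(V(\phi(p,W)+\theta(S))-V(\phi(p',W)+\theta(S))\big)\Big].
\]
Then $|Y_I|\le2/n$ and $\sum_IY_I=Q^\theta V(p)-Q^\theta V(p')$.

Let $I_1,\ldots,I_N$ be distinct and pairwise nonadjacent. Write $\prod_jY_{I_j}^2$ as an expectation over independent copies $W^j,\tilde W^j$, $j\le N$, of $W$, restricted to $S^j,\tilde S^j\in I_j$. Points in different intervals are at least $1/n$ apart. So Fubini's theorem and \eqref{eq:mixed} with $k=2N$ give
\[
\int\prod_{j=1}^NY_{I_j}^2\,d\gamma\le C\big(\E[\omega\tilde\omega]\big)^N,\qquad
\omega=1\wedge\frac{n^{2N-2}|\phi(p,W)-\phi(p',W)|}{|S-\tilde S|},
\]
where $\tilde\omega$ is defined by exchanging $W$ and its independent copy $\tilde W$. By symmetry, $\E[\omega\tilde\omega]\le\E[\omega^2]$. Given $W$, the variable $\tilde S$ is uniform, and $\int_\R(1\wedge a/|r|)^2dr=4a$ for $a\ge0$. Hence
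\begin{equation}\label{eq:omega}
\E[\omega^2]\le4n^{2N-2}\,\dd(\phi(p,W),\phi(p',W))\le Cn^{2N-2}\eta^\alpha .
\end{equation}

If $|\sum_IY_I|>(4N+1)/n$, then at least $2N$ intervals satisfy $|Y_I|>n^{-2}$, and $N$ of them are pairwise nonadjacent. There are at most $n^N$ choices of these $N$ intervals. Markov's inequality gives
\[
\gamma\Big(\Big|\sum_IY_I\Big|>\frac{4N+1}{n}\Big)\le Cn^{N}n^{4N}\big(n^{2N-2}\eta^\alpha\big)^N=Cn^{2N^2+3N}\eta^{\alpha N}.
\]
Put $\nu=(\alpha N-\ell)/2>0$, $\kappa=\nu/(2N^2+3N)$ and $n=\lceil\eta^{-\kappa}\rceil$. We obtain
\begin{equation}\label{eq:incr}
\gamma\big(|Q^\theta V(p)-Q^\theta V(p')|>(4N+1)\eta^\kappa\big)\le C\eta^{\ell+\nu}.
\end{equation}

\emph{Step 3: dyadic points.} Let $\mathcal K_j=\mathcal K\cap2^{-j}\mathbb Z^\ell$. It contains at most $C2^{j\ell}$ pairs of points at distance at most $2^{-j}$. By \eqref{eq:incr}, outside a set of $\gamma$-measure at most $C2^{-J\nu}$, the increment of $Q^\theta V$ over each such pair is at most $C2^{-j\kappa}$, for every $j\ge J$. Connect a dyadic point to $\mathcal K_J$ through its successive roundings down, and sum the increments. Outside the same set,
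\begin{equation}\label{eq:chain}
|Q^\theta V(p)-Q^\theta V(p')|\le C2^{-J\kappa}\quad\text{for all dyadic }p,p'\in\mathcal K\text{ with }|p-p'|\le2^{-J}.
\end{equation}

\emph{Step 4: all points.} We need continuity of $Q^\theta V$ itself, and a continuous modification would not suffice. For every $\theta$, the law of $\phi(p,W)+\theta(S)$ is weakly continuous in $p$. Thus $Q^\theta V$ is continuous if $V$ is continuous, and $Q^\theta\id_O$ is l.s.c.\ if $O$ is open. In particular, the supremum of $Q^\theta\id_O$ over $\mathcal K$ equals its supremum over the dyadic points.

For fixed $s$, the vector $\theta(s)$ has a density bounded by $1$ under $\gamma$. So $\int Q^\theta\id_O(p)\,\gamma(d\theta)\le|O|$ for each $p$, where $|O|$ is the Lebesgue measure of $O$. Applying \eqref{eq:chain} to $\id_O$, we find for every $J$ that
\[
\int\sup_{\mathcal K}Q^\theta\id_O\,\gamma(d\theta)\le C\big(2^{-J\nu}+2^{-J\kappa}+2^{J\ell}|O|\big).
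\]
The left side therefore tends to $0$ as $|O|\to0$.

By the theorems of Lusin and Tietze, there are continuous functions $V_i$ with $|V_i|\le1$ and open sets $O_i$ with $|O_i|\to0$ such that $V_i=V$ outside $O_i$. Along a subsequence, almost surely,
\[
\sup_{\mathcal K}|Q^\theta V-Q^\theta V_i|\le2\sup_{\mathcal K}Q^\theta\id_{O_i}\to0 .
\]
So $Q^\theta V$ is almost surely continuous on $\mathcal K$. If $V=0$ almost everywhere, we can take $V_i=0$. Since $R$ is arbitrary, (1) follows. By continuity, \eqref{eq:chain} extends to all $p,p'\in\mathcal K$ with $|p-p'|<2^{-J}$. Its constants do not depend on $V$, so the Arzel\`a--Ascoli theorem gives (2).

Finally, \eqref{eq:mixed} with $k=2$ and the computation in \eqref{eq:omega} show that
\[
\int\big|Q^\theta[V(\cdot+z)](p)-Q^\theta V(p)\big|^2\gamma(d\theta)\le C|z| .
\]
Averaging over $|z|\le\delta$ proves (3).\qed

\end{document}
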